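# Learning Predator–Prey Interactions Without Observing the Predators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what unlabeled snapshots of a prey swarm reveal about predators that are never observed. In the mean-field limit, one experiment on an arbitrarily short interval determines the diffusivity, the prey–prey kernel, the number of predators, and the force field of each predator. The kernels are nonparametric, and the paths need only be continuous and never parallel. The result holds for every compactly supported initial law. It also holds for Gaussian-tailed laws, except at one critical tail variance where a predator-free swarm can imitate any number of predators. For $N$ prey and one hidden predator with process noise $\sigma_0$, we construct a mesh-free weak-form estimator from about $\sqrt N$ snapshots. It recovers the coefficients of the prey equation at rate $N^{-1/2}$. Under a rank condition that is needed even when the predator is observed, it recovers the pursuit coefficients at rate $N^{-1/2}+\sigma_0$ and the path at rate $N^{-1/2}+\sigma_0^{1/2}N^{-1/4}$. We prove matching lower bounds for all three rates.

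**Keywords:** Interacting particle systems, hidden agents, weak-form regression, identifiability, minimax rates.

## 1 Introduction

A single predator can reorganize a swarm of many prey (Chen and Kolokolnikov, 2014). Weak-form regression learns interaction laws from particle averages (Messenger and Bortz, 2022; Wei and Lu, 2026). The recent mesh-free method of arXiv:2611.18455, cited below as [MF], has coefficient bounds for one species under an assumed identifiability condition. Its authors also fit a predator–prey model numerically. They find that adding prey gives limited improvement, and attribute this to having only one predator to observe.

Every prey, however, responds to the predator's position. This suggests using the swarm as the measuring instrument, and leads to our question: *does the predator need to be observed at all?* The difficulty is that the instrument is uncalibrated. The prey feel only the sum of an unknown self-generated field and unknown fields centered at unknown moving points.

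One line of work learns multi-species interactions from particle trajectories (Lu, Maggioni and Tang, 2021; Nash, Pavliotis and Kantas, 2026). Closest to our question is arXiv:2612.30677, which includes a parametric predator–prey fit from a few tagged prey over a long horizon. There the predators form a second population. A second line treats individual hidden agents. Şen and Caines (2016) develop filters for McKean–Vlasov systems with a partially observed major agent and known coefficients. Tyloo (2026) reconstructs linear consensus networks whose hidden leaders have short memory. We know of no earlier result that identifies unknown kernels together with the number and paths of hidden agents, or that gives optimal rates for a hidden predator.

Our contributions are as follows.

- We prove nonparametric identifiability for an unknown number of hidden predators, each with its own kernel. No genericity of the initial law and no equation of motion for the predators are assumed. An explicit example shows that the one excluded tail variance must be excluded.
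- We give a weak-form estimator for all three directed interactions and the path of one predator. Its coefficients for the prey equation converge at the parametric rate even when the path can be tracked only at rate $N^{-1/4}$. The stability of this regression is proved rather than assumed.
- We prove lower bounds that remain valid for continuously observed, labeled prey. They show that adding prey improves the pursuit coefficients until $N$ is of order $\sigma_0^{-2}$. For a deterministic predator the improvement never stops.

Several ingredients have precedents. Recovering a gradient drift from marginals is standard in trajectory inference (Lavenant et al., 2024; Guan et al., 2025). Eliminating translating layers by shifted differences comes from motion analysis (Shizawa and Mase, 1990; Bergen et al., 1992). Our additional observation is that such differences cannot eliminate a diffusing swarm. The pursuit regression follows the integral method of Dattner and Klaassen (2015). The exponent $1/4$ is familiar from small-noise filtering (Picard, 1986) and from the treatment of nuisance functions in semiparametric estimation (Newey, 1994).

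**Notation.** We write $\langle\mu,f\rangle=\int f\,d\mu$ and $\hat\mu(\xi)=\int e^{-i\xi\cdot x}\mu(dx)$. The Wasserstein-1 distance is $\mathcal W_1$, and $|\cdot|$ is the Euclidean or Frobenius norm. Two paths are *parallel* on an interval if their difference is constant there. Intervals always have positive length.

## 2 Methodology

### 2.1 Particle Model and Inverse Problem

On $[0,T]$, consider prey $X_1,\dots,X_N$ and a predator $Z$ in $\mathbb R^d$:

$$
\begin{aligned}
dX_i&=\Big[\frac1N\sum_{j\ne i}K(X_i-X_j)+G(X_i-Z)\Big]dt+\sigma\,dW_i,\\
dZ&=\frac1N\sum_{j}H(X_j-Z)\,dt+\sigma_0\,dW_0,\qquad Z(0)=z_0 .
\end{aligned}\tag{1}
$$

Here $\sigma>0$ and $\sigma_0\in[0,1]$. The initial prey positions are i.i.d. with law $\rho_0$, and the Brownian motions are independent of each other and of these positions. We call $H$ the pursuit kernel. The data are unlabeled prey snapshots $\mu_t=N^{-1}\sum_i\delta_{X_i(t)}$. Neither $Z$ nor $z_0$ is observed.

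For identifiability, we pass to infinitely many prey and allow $m\ge0$ predators with arbitrary continuous paths. The observed law $\rho_t=\operatorname{Law}(\bar X(t))$ is then defined by

$$
d\bar X=b_t(\bar X)\,dt+\sigma\,dW,\qquad
b_t=K*\rho_t+\sum_{r=1}^m G_r(\cdot-Z_r(t)).\tag{2}
$$

### 2.2 Weak-Form Regression

For estimation in (1), we take $\sigma$ to be known, as in [MF]. We use finite dictionaries: $(K_\theta,G_\theta)$ is linear in $\theta\in\mathbb R^M$, and $H_\beta$ is linear in $\beta\in\mathbb R^{M'}$. Set
$$n=\lceil\sqrt N\rceil,\qquad h=T/n,\qquad t_j=jh .$$
Only the snapshots at $t_0,\dots,t_n$ are used. Unless indicated otherwise, sums over time indices run from $0$ to $n-1$.

**Fitting the prey equation.** Fix a sequence $(c_\ell)$ that is dense in some ball, and use the Gaussian tests $\varphi_\ell(x)=e^{-|x-c_\ell|^2/2}$ for $\ell\le L$. Define the responses $y_j\in\mathbb R^L$ and the model term $\Psi\in\mathbb R^L$ by

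$$
\begin{aligned}
y_{j,\ell}&=\frac{\langle\mu_{t_{j+1}}-\mu_{t_j},\varphi_\ell\rangle}{h}-\frac{\sigma^2}{2}\langle\mu_{t_j},\Delta\varphi_\ell\rangle,\\
\Psi_\ell(\mu;\theta,z)&=\big\langle\mu,\nabla\varphi_\ell\cdot[K_\theta*\mu+G_\theta(\cdot-z)]\big\rangle .
\end{aligned}
$$

We treat the predator's position in each window as a free parameter. For a search radius $R$, let

$$
(\hat\theta,\hat z_0,\dots,\hat z_{n-1})\in
\operatorname*{arg\,min}_{|\theta|\le R,\ |x_j|\le R}\ \sum_j\big|y_j-\Psi(\mu_{t_j};\theta,x_j)\big|^2 .\tag{3}
$$

Any measurable choice of minimizer may be used. For fixed $\theta$, the problem splits into $n$ problems of dimension $d$.

**Fitting the pursuit law.** Define the matrix $U(\mu,z)$ by $U(\mu,z)\beta=\langle\mu,H_\beta(\cdot-z)\rangle$, and put $\hat V_k=\sum_{j<k}hU(\mu_{t_j},\hat z_j)$. We obtain $\hat\beta$ from the linear regression

$$
\min_{x\in\mathbb R^d,\ \beta\in\mathbb R^{M'}}\ \sum_k|\hat z_k-x-\hat V_k\beta|^2 .\tag{4}
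$$

**Reconstructing the path.** Let $\nu=\min\{n,\lceil1/\sigma_0\rceil\}$, with $\nu=n$ if $\sigma_0=0$. Partition $\{0,\dots,n-1\}$ into blocks of between $\nu$ and $2\nu$ consecutive indices. For $k$ in a block $J$ and $t\in[t_k,t_{k+1})$, set

$$
\hat Z(t)=\hat V_k\hat\beta+\frac1{|J|}\sum_{j\in J}(\hat z_j-\hat V_j\hat\beta).\tag{5}
$$

Only this last step uses the value of $\sigma_0$.

## 3 Main Recovery Results

We consider gradient kernels that decay at infinity, except that $K$ may contain a linear term $-ax$. A model (2) is *admissible* if its kernels are of this type, no predator kernel is zero, and no two predators are parallel on any interval. The last two conditions are needed to count predators, since parallel predators act as one.

We also require $\rho_0$ to have a *tail variance* $v_0\ge0$, meaning that

$$
\lim_{\lambda\to\infty}\frac{2}{\lambda^2}\log\int e^{\lambda\omega\cdot x}\rho_0(dx)=v_0
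\quad\text{for every unit vector }\omega,\tag{6}
$$

and that $2av_0\ne\sigma^2$. A compactly supported law has $v_0=0$ and therefore always qualifies. For a finite mixture of isotropic Gaussians, $v_0$ is the largest component variance. Appendix A gives the formal conditions.

**Theorem 1 (Identifiability from the prey alone).** *Let $(\sigma,K,(G_r,Z_r)_{r\le m})$ and $(\tilde\sigma,\tilde K,(\tilde G_r,\tilde Z_r)_{r\le\tilde m})$ be admissible, and let the first satisfy Assumption 2. Suppose that they generate the same laws $\rho_t$ for $0\le t\le T$. Then:*

1. *$\tilde\sigma=\sigma$, $\tilde K=K$, and $\tilde m=m$.*
2. *At every time, the lists of fields $G_r(\cdot-Z_r(t))$ and $\tilde G_r(\cdot-\tilde Z_r(t))$ agree up to order. If all predator kernels are odd, so do the lists of pairs $(G_r,Z_r(t))$ and $(\tilde G_r,\tilde Z_r(t))$.*
3. *If no two fields in the first list ever coincide, one ordering works at all times.*

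Radial kernels $x\phi(|x|)$ are odd gradients. For them, the only remaining ambiguity is the exchange of two identical predators when they meet.

For the finite system, write $p^\star=(\theta^\star,\beta^\star,z_0)$ for the true parameter, which ranges over a compact set $\mathcal P$. Define
$$\mathcal I=\int_0^TU(\mu_t,Z(t))^\top U(\mu_t,Z(t))\,dt .$$
Adding a null vector of $\mathcal I$ to $\beta^\star$ leaves the realized trajectories unchanged. Nonsingularity of $\mathcal I$ is thus needed even by an observer who sees the predator.

**Theorem 2 (Recovery with a hidden predator).** *Suppose Assumption 3 holds, and let $\varepsilon\in(0,1)$ and $\kappa>0$. Fix $R$ sufficiently large, and then $L$ sufficiently large. There are constants $C,N_0$ such that, for all $N\ge N_0$, $p^\star\in\mathcal P$ and $\sigma_0\in[0,1]$, the following hold with probability at least $1-\varepsilon$.*

1. ***Prey equation.*** *$|\hat\theta-\theta^\star|\le CN^{-1/2}$.*
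2. ***Pursuit law and path.*** *If $\mathcal I\succeq\kappa I$, then*
$$
|\hat\beta-\beta^\star|\le C\big(N^{-1/2}+\sigma_0\big),\qquad
\int_0^T|\hat Z-Z|\,dt\le C\big(N^{-1/2}+\sigma_0^{1/2}N^{-1/4}\big).
$$

*The condition on $\mathcal I$ can be omitted if $U(\rho_0,z_0)$ has full column rank for every allowed $z_0$.*

**Theorem 3 (Lower bounds).** *Under Assumption 3, there is $c>0$ with the following property. Let $N\ge1$ and $\sigma_0\in[0,1]$, and let $\check\theta,\check\beta,\check Z$ be any estimators based on the complete labeled prey paths. Each of the events*
$$
|\check\theta-\theta^\star|\ge cN^{-1/2},\qquad
|\check\beta-\beta^\star|\ge c\big(N^{-1/2}+\sigma_0\big),
$$
$$
\int_0^T|\check Z-Z|\,dt\ge c\big(N^{-1/2}+\sigma_0^{1/2}N^{-1/4}\big)
$$
*has probability at least $1/5$ for some $p^\star\in\mathcal P$. The bound for $\theta$, and the bound $c\sigma_0$ for $\beta$, remain valid when the predator is observed too.*

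Hiding the predator therefore does not change the optimal rate for the prey equation. When $\sigma_0\ge N^{-1/2}$, it does not change the optimal rate for the pursuit law either.

## 4 Examples

### 4.1 The Predator–Swarm Model

The planar model fitted in [MF] has

$$
K(x)=\frac{x}{|x|^2+\delta^2}-ax,\qquad
G(x)=\frac{bx}{|x|^2+\delta^2},\qquad
H(x)=\frac{\beta x}{(|x|^2+\delta^2)^{3/2}},
$$

with $\delta>0$ and $b\neq0$. These kernels are real analytic and satisfy our kernel conditions. Suppose that the prey diffuse and start uniformly in a bounded open set.

By Theorem 1, no other admissible model with radial predator kernels produces the same snapshots, whatever its number of predators. Theorem 2 applies to the linear coefficients. With one pursuit atom, its rank condition says only that this atom exerts a nonzero force on the predator at time zero. On parameter sets where that holds, all three rates are minimax optimal.

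### 4.2 Phantom Predators

The excluded tail variance gives a real failure of identifiability.

**Proposition 4.** *Let $a>0$ and $m\ge1$. There is an initial law with tail variance $\sigma^2/(2a)$ from which a predator-free model and an admissible model with $m$ predators generate the same prey process.*

*Proof.* Let $\gamma$ be the centered Gaussian density with covariance $\sigma^2I/(2a)$. Choose distinct points $x_1,\dots,x_m$ with sum zero, and put
$$Z_r(t)=e^{-at}x_r,\qquad \rho_t=\frac1m\sum_r\gamma(\cdot-Z_r(t)).$$
These are the marginals of an Ornstein–Uhlenbeck process with drift $-ax$. They have mean zero, so they solve (2) with $K(x)=-ax$ and no predator.

Take any nonzero $D$ in the class $\mathcal G$ of Appendix A, and set $\tilde K=K-D$ and $\tilde G_r=D*\gamma/m$. Then $\sum_r\tilde G_r(\cdot-Z_r(t))=D*\rho_t$, so the drift is unchanged. The kernels $\tilde G_r$ are nonzero elements of $\mathcal G$, and no two paths are parallel. ∎

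These phantom predators even obey the pursuit equation with $H(x)=ax$. A stationary ring around a resting predator has a similar defect: $(K,G)$ can be replaced by $(K-D,\ G+(D*\rho)(\cdot+Z))$.

## 5 Conclusion

A diffusing swarm whose tails are out of equilibrium determines the hidden agents that act on it. With one predator, a weak-form regression on the prey attains the optimal rates, and the only floor on learning the pursuit law is the predator's own process noise.

The constants and the required number of tests come from compactness and are not explicit. Theorem 2 concerns a global minimizer of the nonconvex problem (3). We also assume diffusing prey and exact prey positions, whereas the experiment in [MF] has deterministic prey and noisy positions. That regime, and finite-sample theory for several predators, remain open.

## Appendix A. Detailed Assumptions

Let $\mathcal G$ be the space of globally Lipschitz gradient fields $G:\mathbb R^d\to\mathbb R^d$ that tend to zero at infinity and have first derivatives in $L^2(\mathbb R^d)$.

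**Assumption 1 (Admissible models).** In (2):

- $\sigma>0$;
- $K(x)=-ax+K^0(x)$, with $a\in\mathbb R$ and $K^0\in\mathcal G$;
- each $G_r$ belongs to $\mathcal G\setminus\{0\}$;
- the paths $Z_r$ are continuous, and no two are parallel on any interval.

**Assumption 2 (Initial law).** The law $\rho_0$ has all exponential moments and satisfies (6), with $2av_0\ne\sigma^2$.

**Assumption 3 (Dictionary model).**

1. The linear map $\theta\mapsto(K_\theta,G_\theta)$ is injective. We have $K_\theta(x)=-a_\theta x+K^0_\theta(x)$, where $K^0_\theta$ and $G_\theta$ are odd and belong to $\mathcal G\cap C_b^2$. Each $H_\beta$ belongs to $C_b^2$.
2. The set $\mathcal P$ is a product of three closed balls of positive radius. Throughout $\mathcal P$, we have $G_\theta\ne0$, and Assumption 2 holds with $a=a_\theta$.
3. Either $\rho_0$ has full support, or its support has an interior point and all $K_\theta,G_\theta$ are real analytic.

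## Appendix B. Proofs of Theorems 1–3 and Supporting Results

### B.1 The Drift and the Tails

**Lemma 5 (Tail variance).** *Let an admissible model start from a law with all exponential moments and tail variance $v_0$. Then $\rho_t$ has all exponential moments, has full support for $t>0$, and has a tail variance $v_t$ satisfying*
$$\dot v_t=\sigma^2-2av_t=(\sigma^2-2av_0)e^{-2at}.$$

*Proof.* The mean of $\rho_t$ is bounded on $[0,T]$, so $b_t(x)+ax$ is bounded. Variation of constants gives
$$\bar X(t)=e^{-at}\bar X(0)+\sigma\int_0^te^{-a(t-s)}dW(s)+R_t,\qquad |R_t|\le C,$$
with $C$ deterministic. The first two terms are independent. The third changes the logarithmic moment generating function at $\lambda\omega$ by at most $C\lambda$. Hence
$$v_t=v_0e^{-2at}+\sigma^2\int_0^te^{-2as}ds .$$
By Girsanov's theorem, $\rho_t$ is equivalent to the law of the sum of the first two terms, which has full support for $t>0$. ∎

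Under Assumption 2, the values $v_t$ at distinct times are therefore distinct.

**Lemma 6 (Gradient drifts).** *Let $\rho$ have a finite second moment, and let $u$ be a continuous gradient field of at most linear growth. If $\nabla\cdot(\rho u)=0$, then $u=0$ on $\operatorname{supp}\rho$. The same conclusion holds if $\langle\rho,\nabla\varphi_\ell\cdot u\rangle=0$ for every $\ell\ge1$.*

*Proof.* Write $u=\nabla V$. Let $\chi$ be a smooth nonnegative cutoff equal to one on the unit ball. Testing with $V\chi(\cdot/s)$ for $s\geq1$ gives
$$\int\chi(x/s)|u|^2\,d\rho\le C\int_{|x|\ge s}|x|^2\,d\rho .$$
The right side tends to zero as $s\to\infty$, which proves the first claim.

Under the second hypothesis, the convolution of $\nabla\cdot(\rho u)$ with $e^{-|x|^2/2}$ vanishes at every $c_\ell$. It is real analytic, so it vanishes identically. Taking Fourier transforms gives $\nabla\cdot(\rho u)=0$. ∎

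### B.2 Separation of the Fields

Let $\mathcal T$ be the ring of Fourier transforms of finitely supported complex measures on $\mathbb R^d$. Its elements are entire functions, so it is an integral domain. A nonzero entire function is nonzero almost everywhere on $\mathbb R^d$.

If $F\in\mathcal G$ or $F\in L^2$, then $\hat F$ is a locally integrable function away from the origin. If $F\in\mathcal G$ and this function vanishes almost everywhere, then $F$ is a polynomial tending to zero at infinity. Hence $F=0$.

**Lemma 7 (Separating the swarm).** *Suppose Assumptions 1 and 2 hold. Let $D\in\mathcal G$, and let each of $F_1,\dots,F_q$ belong to $\mathcal G$ or to $L^2$. Suppose that, at distinct times $s_0,\dots,s_q$,*
$$D*\rho_{s_l}=\sum_{r=1}^q\alpha_{lr}F_r(\cdot-x_{lr})$$
*for some scalars $\alpha_{lr}$ and points $x_{lr}$. Then $D=0$.*

*Proof.* The $q+1$ vectors $(\alpha_{lr}e^{-i\xi\cdot x_{lr}})_{r\le q}$ are linearly dependent over the fraction field of $\mathcal T$. Clearing denominators gives $P_0,\dots,P_q\in\mathcal T$, not all zero, such that
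$$\sum_lP_l(\xi)\alpha_{lr}e^{-i\xi\cdot x_{lr}}=0\qquad\text{for every }r .$$
Take the Fourier transform of the $l$th identity, multiply by $P_l$, and sum. This gives
$$\hat D\,S=0\quad\text{almost everywhere},\qquad S:=\sum_lP_l\,\hat\rho_{s_l}.$$
The function $S$ is entire, so it suffices to prove $S\not\equiv0$.

Choose a unit vector $\omega$ such that $x\mapsto\omega\cdot x$ separates the atoms of each measure defining a nonzero $P_l$. For such $l$, the function $P_l(i\lambda\omega)$ is a sum of real exponentials in $\lambda$ with a unique leading term. Thus $\log|P_l(i\lambda\omega)|=O(\lambda)$ as $\lambda\to\infty$. By Lemma 5,
$$\log\big|P_l(i\lambda\omega)\hat\rho_{s_l}(i\lambda\omega)\big|=\tfrac12v_{s_l}\lambda^2+o(\lambda^2).$$
The $v_{s_l}$ are distinct, so one nonzero term dominates all the others. Hence $S(i\lambda\omega)\ne0$ for large $\lambda$. ∎

**Lemma 8 (Separating the predators).** *Let $x_1,\dots,x_q$ be continuous paths on an interval $J$, no two of which are parallel on any subinterval. If $F_r\in\mathcal G$ and $\sum_rF_r(\cdot-x_r(t))=0$ for all $t\in J$, then every $F_r$ is zero.*

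*Proof.* Consider the matrix $(e^{-i\xi\cdot x_r(t)})$, with rows indexed by $t\in J$, over the fraction field of $\mathcal T$.

Suppose that its columns are dependent. Then there are finitely supported measures $\pi_r$, independent of $t$ and not all zero, with
$$\sum_r\pi_r*\delta_{x_r(t)}=0\qquad\text{for every }t\in J .$$
After relabeling, let $y$ be an atom of $\pi_1$. At every time, the atom at $y+x_1(t)$ must be cancelled by another term. Thus $J$ is covered by the finitely many closed sets
$$\{t:\ x_1(t)-x_r(t)=y'-y\},\qquad r\ne1,\quad y'\in\operatorname{supp}\pi_r .$$
One of them contains an interval, contrary to the hypothesis.

The matrix therefore has rank $q$, and some $q\times q$ minor $P\in\mathcal T$ is nonzero. Cramer's rule, applied to the Fourier-transformed identities at the corresponding times, gives $P\hat F_r=0$ almost everywhere. Hence $F_r=0$. ∎

We also use the following fact. If $G,\tilde G\in\mathcal G$ are odd and $G\ne0$, then
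$$G(\cdot-z)=\tilde G(\cdot-\tilde z)\quad\Longrightarrow\quad z=\tilde z\ \text{ and }\ G=\tilde G .\tag{7}$$
Indeed, the common field is odd about both points, so it has period $2(z-\tilde z)$. A nonzero field that vanishes at infinity has no nonzero period.

**Proof of Theorem 1.**

*Step 1: Diffusivity and total drift.* Applying Lemma 5 to both models gives $\sigma^2-2av_t=\tilde\sigma^2-2\tilde av_t$. Since $v_t$ is not constant, $a=\tilde a$ and $\sigma=\tilde\sigma$.

Subtract the two weak Fokker–Planck equations. By continuity in time, $\nabla\cdot(\rho_t(b_t-\tilde b_t))=0$ for every $t$. Lemmas 5 and 6 give $b_t=\tilde b_t$ for $t>0$, and continuity extends this to $t=0$.

*Step 2: The prey kernel.* The difference $K-\tilde K$ lies in $\mathcal G$ and satisfies
$$(K-\tilde K)*\rho_t=\sum_r\tilde G_r(\cdot-\tilde Z_r(t))-\sum_rG_r(\cdot-Z_r(t)).$$
Lemma 7 gives $K=\tilde K$. The right side is therefore zero at all times.

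*Step 3: The predators.* Fix any interval. Go through the pairs $(Z_r,\tilde Z_s)$ in turn. Whenever a pair is parallel on a subinterval of the current interval, pass to that subinterval. We obtain an interval $J$ on which each pair is parallel either throughout or on no subinterval.

Group the paths that are parallel on $J$. By admissibility, a group contains at most one path from each model. The contribution of a group has the form $F(\cdot-x(t))$ with $F\in\mathcal G$, and Lemma 8 shows that each contribution vanishes. Since no kernel is zero, every group contains exactly one path from each model. Thus $m=\tilde m$, and the two lists of fields agree up to order on $J$.

For a permutation $\pi$, let $E_\pi$ be the closed set of times at which $\pi$ matches the lists. The finite union of these sets is closed and dense, so it equals $[0,T]$. Together with (7), this proves part 2. Under the hypothesis of part 3, the sets $E_\pi$ are disjoint. Since $[0,T]$ is connected, only one of them is nonempty. ∎

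### B.3 Stability of the Finite-Particle Regression

From now on Assumption 3 holds. We use the pathwise construction of Tanaka (1984); see also Coghi et al. (2020).

Let $Q$ be a law on pairs $(x,f)\in\mathbb R^d\times C([0,T];\mathbb R^d)$ with finite first moment. For $p=(\theta,\beta,z_0)$ and a continuous path $w$, consider

$$
\begin{aligned}
X_t(x,f)&=x+\int_0^t\big[K_\theta*\rho_s(X_s)+G_\theta(X_s-\bar Z_s)\big]ds+\sigma f(t),\qquad \rho_t=(X_t)_\#Q,\\
\bar Z_t&=z_0+\int_0^tU(\rho_s,\bar Z_s)\beta\,ds+w(t).
\end{aligned}
$$

The coefficients are Lipschitz, so Picard iteration gives a unique solution. We reserve $(\rho,\bar Z)$ for the solution with $Q=\rho_0\otimes\text{Wiener measure}$. It is an instance of (2) with $m=1$. By Grönwall's inequality, it depends continuously on $(p,w)$, uniformly in time.

Since $K_\theta(0)=0$, the empirical law $Q^N$ of the pairs $(X_i(0),W_i)$, with $w=\sigma_0W_0$, gives exactly (1). Coupling $Q^N$ with $Q$ and applying Grönwall's inequality yields

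$$
\sup_t\big[\mathcal W_1(\mu_t,\rho_t)+|Z(t)-\bar Z_t|\big]\le C\,\mathcal W_1(Q^N,Q).\tag{8}
$$

The right side tends to zero almost surely by the law of large numbers. It does not depend on $p$ or $w$.

Choose a closed ball $\mathcal H$ of $1/3$-Hölder paths starting at zero with $\mathbb P(W_0\in\mathcal H)\ge1-\varepsilon/4$. The set $\mathcal C=\mathcal P\times\mathcal H$ is compact in the uniform topology. If $W_0\in\mathcal H$, then also $\sigma_0W_0\in\mathcal H$. Take $R$ so large that $|\theta^\star|\le R-2$ and $\sup_t|\bar Z_t|\le R-2$ throughout $\mathcal C$.

**Proposition 9 (Stability).** *There are $L_0$, $c>0$ and $\epsilon_0\in(0,1]$ with the following property. Let $L\ge L_0$, $n\ge d+2$ and $(p^\star,w)\in\mathcal C$. Suppose that probability measures $\mu_j$ and points $Z_j$ satisfy*
$$\mathcal W_1(\mu_j,\rho_{t_j})+|Z_j-\bar Z_{t_j}|\le\epsilon_0\qquad\text{for all }j .$$
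*Then, for all $|\theta|\le R$ and $|x_j|\le R$,*

$$
\sum_jh\big|\Psi(\mu_j;\theta,x_j)-\Psi(\mu_j;\theta^\star,Z_j)\big|^2
\ge c\Big(|\theta-\theta^\star|^2+\sum_jh|x_j-Z_j|^2\Big).\tag{9}
$$

*Proof.*

*Step 1: Reduction to finitely many times.* Put $q=d+2$. It suffices to prove the inequality without the weights $h$ for any $q$ times $s_l\in[0,T]$ with pairwise gaps at least $T/(2q)$.

Indeed, for each $j$, apply that inequality to the indices $j+l\lfloor n/q\rfloor$ modulo $n$, for $0\le l<q$. Multiply by $h$ and sum over $j$. Each index occurs exactly $q$ times, so (9) follows.

*Step 2: Compactness.* The left side increases with $L$. If the claim for $q$ times fails, it therefore fails for every integer $k$ with $L=k$ and $c=\epsilon_0=1/k$. Let
$$\Delta^k=\big(\theta-\theta^\star,(x_l-Z_l)_l\big)\ne0$$
be the displacement in the $k$th counterexample.

Pass to a subsequence along which $(p^\star,w)$, the times, $\Delta^k$ and $\Delta^k/|\Delta^k|$ all converge. The limiting times $s_l$ are distinct. The measures converge in $\mathcal W_1$ to $\rho_{s_l}$, and the points $Z_l$ converge to $\bar Z_{s_l}$. Each $\Psi_\ell$ and its derivative in $(\theta,z)$ are jointly continuous in $(\mu,\theta,z)$.

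*Step 3: A nonzero limiting displacement.* Suppose that $\lim\Delta^k\ne0$. In the limit, the field
$$K_{\theta-\theta^\star}*\rho_{s_l}+G_\theta(\cdot-x_l)-G_{\theta^\star}(\cdot-\bar Z_{s_l})$$
is orthogonal in $L^2(\rho_{s_l})$ to every $\nabla\varphi_\ell$. By Lemma 6, it vanishes on $\operatorname{supp}\rho_{s_l}$. It then vanishes everywhere, by Lemma 5 if $s_l>0$ and by Assumption 3(3) if $s_l=0$.

Its linear part must be zero, so $K_{\theta-\theta^\star}\in\mathcal G$. Lemma 7, with two fields and three of the times, gives $K_{\theta-\theta^\star}=0$. By (7), $x_l=\bar Z_{s_l}$ and $G_\theta=G_{\theta^\star}$. Injectivity of the dictionary gives $\lim\Delta^k=0$, a contradiction.

*Step 4: A vanishing displacement.* Suppose that $\Delta^k\to0$, and let $(\dot\theta,(\dot x_l)_l)$ be the limiting unit direction. Divide the differences of $\Psi_\ell$ by $|\Delta^k|$ and argue as in Step 3. We obtain
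$$K_{\dot\theta}*\rho_{s_l}+\big[G_{\dot\theta}-(\dot x_l\cdot\nabla)G_{\theta^\star}\big](\cdot-\bar Z_{s_l})=0 .$$
Again the linear part vanishes. Apply Lemma 7 with the $d+1$ fields $G_{\dot\theta},\partial_1G_{\theta^\star},\dots,\partial_dG_{\theta^\star}$ and all $d+2$ times. It gives $K_{\dot\theta}=0$, and hence
$$G_{\dot\theta}=(\dot x_l\cdot\nabla)G_{\theta^\star}.$$
The left side is odd and the right side is even, so both vanish. Thus $\dot\theta=0$. Since $G_{\theta^\star}$ is nonzero and vanishes at infinity, it is not constant along any direction. Hence every $\dot x_l$ is zero, which contradicts the unit length. ∎

### B.4 Residual Bounds

Let $(\mathcal F_t)$ be the filtration generated by the initial positions and the Brownian motions. Define
$$\eta_j=y_j-\Psi(\mu_{t_j};\theta^\star,Z(t_j)),\qquad V_k=\sum_{j<k}hU(\mu_{t_j},Z(t_j)).$$

**Lemma 10.** *The following bounds hold uniformly in $N$, $p^\star$ and $\sigma_0$.*

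1. *$\mathbb E|\eta_j|^2\le Ch$.*
2. *Let the matrices $\Lambda_j$ be uniformly bounded and $\mathcal F_{t_j}$-measurable. For every block $J$ of consecutive indices,*
$$\mathbb E\max_{k\in J}\Big|\sum_{j\in J,\,j\le k}h\Lambda_j\eta_j\Big|\le Ch\sqrt{|J|h}.$$
3. *$Z(t_k)=z_0+V_k\beta^\star+\sigma_0W_0(t_k)+e_k$, where $\mathbb E\max_k|e_k|\le Ch$.*

*Proof.* The prey drift is bounded by $C(1+|X_i|+N^{-1}\sum_l|X_l|)$. Grönwall's inequality and exchangeability therefore give uniform fourth moments for the prey.

Let $f(x,y,z)$ be a $C^2$ function whose derivatives through order two are bounded by $C(1+|x|+|y|)$. Put
$$F_t=\iint f(x,y,Z(t))\,\mu_t(dx)\mu_t(dy).$$
Its derivatives with respect to one prey position carry a factor $1/N$. By Itô's formula, $dF_t=\alpha_t\,dt+dM_t$, where $M$ is a martingale and
$$\mathbb E|\alpha_t|^2\le C,\qquad \mathbb E|M_t-M_s|^2\le C|t-s| .$$
Consequently,

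$$
\frac1h\int_{t_j}^{t_{j+1}}(F_s-F_{t_j})\,ds=g_j'+g_j'',\qquad
\mathbb E|g_j'|^2\le Ch^2,\quad \mathbb E|g_j''|^2\le Ch,\tag{10}
$$

where the $g_j''$ are martingale differences.

Now apply Itô's formula to $\langle\mu_t,\varphi_\ell\rangle$. It shows that $\eta_{j,\ell}$ is the sum of two terms. The first has the form (10), with
$$f=\nabla\varphi_\ell(x)\cdot[K_{\theta^\star}(x-y)+G_{\theta^\star}(x-z)]+\tfrac{\sigma^2}{2}\Delta\varphi_\ell(x).$$
The second is the martingale difference
$$\frac{\sigma}{Nh}\sum_i\int_{t_j}^{t_{j+1}}\nabla\varphi_\ell(X_i)\cdot dW_i,$$
whose second moment is at most $C/(Nh)\le Ch$. Thus $\eta_j$ has a decomposition with the bounds in (10), which proves part 1.

By Doob's inequality, the expectation in part 2 is at most $C(|J|h^2+h\sqrt{|J|h})$. Since $|J|h\le T$, part 2 follows. For part 3, apply (10) with $f=H_{\beta^\star}(x-z)$ and sum in the same way. ∎

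### B.5 From Stability to Recovery

**Proof of Theorem 2.** Let $\Omega_0$ be the event that $W_0\in\mathcal H$ and that the right side of (8) is at most $\epsilon_0$. We may decrease $\epsilon_0$ below. For large $N$, we have $\mathbb P(\Omega_0)\ge1-\varepsilon/2$.

Write $Y\lesssim b$ if $|Y|\mathbf 1_{\Omega_0}/b$ is bounded in probability, uniformly in $N$, $p^\star$ and $\sigma_0$. We use finitely many such bounds, so their constants can be chosen with total failure probability at most $\varepsilon/2$. Lemma 10(2) also applies on $\Omega_0$ to adapted weights that are bounded only on $\Omega_0$: replace each weight by zero whenever it exceeds that bound.

On $\Omega_0$, the first two derivatives of $\Psi(\mu_{t_j};\cdot,\cdot)$ are bounded on the search region. Let $A_j$ and $B_j$ be its derivatives in $\theta$ and $z$ at $(\theta^\star,Z(t_j))$. Let $\Pi_j$ be the orthogonal projection onto $(\operatorname{range}B_j)^\perp$. These matrices are $\mathcal F_{t_j}$-measurable.

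Linearizing (9) shows that, for all $\dot\theta$ and $\dot x_j$,
$$\sum_jh|A_j\dot\theta+B_j\dot x_j|^2\ge c\Big(|\dot\theta|^2+\sum_jh|\dot x_j|^2\Big).$$
First take $\dot\theta=0$ and a single nonzero $\dot x_j$. Then fix $\dot\theta$ and minimize the left side over all $\dot x_j$. This gives

$$
B_j^\top B_j\succeq cI,\qquad \Gamma:=\sum_jhA_j^\top\Pi_jA_j\succeq cI .\tag{11}
$$

*Step 1: A preliminary rate.* Set
$$u=\hat\theta-\theta^\star,\qquad \zeta_j=\hat z_j-Z(t_j),\qquad r_j=y_j-\Psi(\mu_{t_j};\hat\theta,\hat z_j),$$
and let $S_j=|u|^2+|\zeta_j|^2+|r_j|^2$. Optimality gives $\sum_j|r_j|^2\le\sum_j|\eta_j|^2$. The difference of model terms in (9) equals $\eta_j-r_j$. Therefore (9) and Lemma 10(1) give

$$
\sum_jhS_j\le C\sum_jh|\eta_j|^2\lesssim h .\tag{12}
$$

*Step 2: The prey coefficients.* Taylor's formula gives

$$
A_ju+B_j\zeta_j=\eta_j-r_j+O(S_j).\tag{13}
$$

We claim that

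$$
B_j^\top r_j=O(S_j),\qquad \sum_jhA_j^\top r_j=O\Big(\sum_jhS_j\Big).\tag{14}
$$

If $\hat z_j$ is interior, then $\partial_z\Psi(\mu_{t_j};\hat\theta,\hat z_j)^\top r_j=0$. This derivative differs from $B_j$ by $O(|u|+|\zeta_j|)$, which proves the first estimate. If $\hat z_j$ is on the boundary, then $|\zeta_j|\ge1$, so $|r_j|\le S_j$ and the estimate holds again. The same two cases for $\hat\theta$ prove the second estimate.

Put $B_j^\dagger=(B_j^\top B_j)^{-1}B_j^\top$. By (11) and (14), both $B_j^\dagger r_j$ and $(I-\Pi_j)r_j=B_jB_j^\dagger r_j$ are $O(S_j)$. Multiply (13) by $hA_j^\top\Pi_j$ and sum. Since $\Pi_jB_j=0$, we obtain
$$\Gamma u=\sum_jhA_j^\top\Pi_j\eta_j+O\Big(\sum_jhS_j\Big).$$
Lemma 10(2), (11) and (12) give $|u|\lesssim h$. This proves part 1.

Multiplying (13) by $B_j^\dagger$ instead gives

$$
\zeta_j=B_j^\dagger\eta_j+O(|u|+S_j).\tag{15}
$$

Hence, for every bounded adapted sequence $\Lambda_j$,

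$$
\max_{k\le n}\Big|\sum_{j<k}h\Lambda_j\zeta_j\Big|\lesssim h .\tag{16}
$$

*Step 3: The pursuit coefficients.* Expand $U(\mu_{t_j},\hat z_j)$ around $Z(t_j)$. The sum of the linear terms is controlled by (16), and that of the remainders by (12). Thus $\max_k|\hat V_k-V_k|\lesssim h$. By Lemma 10(3),

$$
Z(t_k)=z_0+\hat V_k\beta^\star+\sigma_0W_0(t_k)+e_k',\qquad \max_k|e_k'|\lesssim h .\tag{17}
$$

We next bound the Gram matrix of (4) from below. Let $\bar U_t=U(\rho_t,\bar Z_t)$, and consider the compact subset of $\mathcal C$ on which $\int_0^T\bar U^\top\bar U\,dt\succeq\kappa I/2$. On this subset, the quadratic form
$$(x,\beta)\longmapsto\int_0^T\Big|x+\int_0^t\bar U_s\beta\,ds\Big|^2dt$$
is positive definite, because it vanishes only if $x=0$ and $\bar U_t\beta\equiv0$. By compactness, it is uniformly positive definite.

On $\Omega_0$ we have $\sup_t|U(\mu_t,Z(t))-\bar U_t|\le C\epsilon_0$. For small $\epsilon_0$, the condition $\mathcal I\succeq\kappa I$ therefore places $(p^\star,\sigma_0W_0)$ in that subset. The functions $\bar U$ are equicontinuous, so for small $\epsilon_0$ and large $N$,
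$$\sum_kh|x+V_k\beta|^2\ge c'(|x|^2+|\beta|^2).$$
For large $N$, the bound $\max_k|\hat V_k-V_k|\le Ch$ transfers this inequality to $\hat V_k$, with constant $c'/2$. For the rest of the proof, we intersect $\Omega_0$ with the event on which this bound and $\mathcal I\succeq\kappa I$ hold.

By (17) and the normal equations of (4),
$$|\hat\beta-\beta^\star|\le C\Big|\sum_kh\,[I,\hat V_k]^\top\big(\zeta_k+\sigma_0W_0(t_k)+e_k'\big)\Big| .$$
In the term containing $\zeta_k$, replacing $\hat V_k$ by the adapted matrix $V_k$ costs $\lesssim h$, since $|\zeta_k|\le2R$. We can then apply (16). The matrices $\hat V_k$ are bounded, so the other two terms are $\lesssim\sigma_0+h$. Hence

$$
|\hat\beta-\beta^\star|\lesssim h+\sigma_0 .\tag{18}
$$

If $U(\rho_0,z_0)$ always has full column rank, then $\int_0^T\bar U^\top\bar U\,dt$ is positive definite on all of $\mathcal C$, by continuity at $t=0$. We may then use $\mathcal C$ in place of the subset above, and no condition on $\mathcal I$ is needed.

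*Step 4: The path.* Put $\tau=\nu h$ and $O_k=Z(t_k)-\hat V_k\hat\beta$. For $k\in J$, definition (5) gives
$$\hat Z(t_k)-Z(t_k)=\frac1{|J|}\sum_{j\in J}\zeta_j+\frac1{|J|}\sum_{j\in J}(O_j-O_k).$$
We take norms, multiply by $h$, and sum over $k$.

There are at most $T/\tau$ blocks. By (12), (15) and Lemma 10(2), the first term contributes
$$\sum_J\Big|\sum_{j\in J}h\zeta_j\Big|\lesssim h+\frac{h}{\sqrt\tau}.$$
Within a block, $|\hat V_j-\hat V_k|\le C\tau$. By (17) and (18), the second term therefore contributes
$$\lesssim\tau(h+\sigma_0)+\sigma_0\sqrt\tau+h .$$
The motion of $Z$ between grid times contributes $\lesssim h+\sigma_0\sqrt h$.

Since $h\le\tau\le T$, the total is $\lesssim h/\sqrt\tau+\sigma_0\sqrt\tau$. Finally, $\tau$ is comparable to $\min\{1,h/\sigma_0\}$, so
$$\int_0^T|\hat Z-Z|\,dt\lesssim h+\sqrt{\sigma_0h}.$$
As $h\le TN^{-1/2}$, this completes the proof. ∎

### B.6 Lower Bounds

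We use two standard facts.

- By Girsanov's theorem, take two Itô equations with Lipschitz adapted drifts, the same initial law, and the same constant invertible diffusion matrix $\Sigma$. Their laws have relative entropy $\frac12\mathbb E\int|\Sigma^{-1}(\text{drift difference})|^2dt$.
- By Pinsker's inequality, relative entropy at most $2/9$ implies total variation at most $1/3$. If $E,E'$ are disjoint events, then $\mathbb P(E)+\mathbb P'(E')\le4/3$, so one of these probabilities is at most $2/3$ (Tsybakov, 2009, Chapter 2).

**Proof of Theorem 3.**

*Step 1: The terms $N^{-1/2}$.* Given the prey paths $X$ and the path $W_0$, the second equation of (1) defines an adapted functional $Z=\mathcal Z_p[X,W_0]$. Grönwall's inequality gives $\sup_t|\mathcal Z_p-\mathcal Z_{p'}|\le C|p-p'|$.

Substitute this functional into the prey equations. The drifts of the $i$th prey under $p$ and $p'$ differ by at most
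$$C|p-p'|\Big(1+|X_i|+\frac1N\sum_l|X_l|\Big).$$
The two laws of $(X,W_0)$ therefore have relative entropy at most $CN|p-p'|^2$.

Choose $p,p'\in\mathcal P$ at distance $c_1N^{-1/2}$, with $c_1$ small. Varying only $\theta$, or only $\beta$, gives the corresponding lower bound with probability at least $1/3$. Since $\mathcal Z_p$ does not depend on $\theta$, the bound for $\theta$ also holds when $Z$ is observed.

If only $z_0$ varies, Grönwall's inequality in reverse time gives, for every input,
$$|\mathcal Z_p(t)-\mathcal Z_{p'}(t)|\ge e^{-CT}|z_0-z_0'| .$$
An estimate cannot be within $L^1$ distance less than $\frac12Te^{-CT}|z_0-z_0'|$ of both paths. This gives the bound $cN^{-1/2}$ for the path.

*Step 2: The term $\sigma_0$.* Let $\sigma_0>0$ and vary only $\beta$. The two laws of $(X,Z)$ have relative entropy at most $C|\beta-\beta'|^2/\sigma_0^2$. Taking $|\beta-\beta'|=c_1\sigma_0$ proves the bound $c\sigma_0$, even when $Z$ is observed. The larger of this bound and that of Step 1 gives the claim for $\beta$.

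*Step 3: The term $\sigma_0^{1/2}N^{-1/4}$.* If $\sigma_0\le N^{-1/2}$, Step 1 suffices. Otherwise, fix any $p^\star$ and divide $[0,T]$ into $\lceil\sigma_0\sqrt N\rceil$ intervals of equal length $\tau$.

On one such interval $J$, let $g$ be a tent function of height $\ell_0$ in a fixed direction, extended by zero. The process $(X,Z+g)$ solves an equation with the same diffusion matrix and initial law as $(X,Z)$. The drifts differ only on $J$. There they differ by at most $C\ell_0$ for each prey and by at most $C\ell_0/\tau$ for the predator. The relative entropy is thus at most
$$C\ell_0^2\Big(N\tau+\frac1{\sigma_0^2\tau}\Big)\le C\ell_0^2\frac{\sqrt N}{\sigma_0}.$$
Take $\ell_0=c_1\sigma_0^{1/2}N^{-1/4}$, so that the total variation is at most $1/3$.

Since $\int_J|g|\,dt=\ell_0\tau/2$, the events
$$\int_J|\check Z(X)-Z|\,dt<\frac{\ell_0\tau}{4}\qquad\text{and}\qquad\int_J|\check Z(X)-Z-g|\,dt<\frac{\ell_0\tau}{4}$$
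are disjoint. Their probabilities differ by at most $1/3$, so the first has probability at most $2/3$.

The fraction of intervals on which the error is at least $\ell_0\tau/4$ therefore has mean at least $1/3$. This fraction lies in $[0,1]$, so it is at least $1/6$ with probability at least $1/5$. On that event, the total error is at least $\ell_0T/24$. Since $\sigma_0^{1/2}N^{-1/4}\ge N^{-1/2}$ in the present case, the claim follows. ∎
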